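# Misspecified $Q$-Learning with Sparse Linear Function Approximation: A One-Pass Proof of the Upper Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Yang and Wang (2024) proved that if the optimal $Q$-function is within $\epsilon$ of a $k$-sparse linear function at every level, then for constant $k$ an $O(H\epsilon)$-optimal policy can be learned from polynomially many samples, where $H$ is the horizon. Their proof alternates optimistic selection, Bellman error tests and elimination. We give a proof that needs none of these. In a single forward pass, every candidate parameter extends the partial policy that it scores highest. The analysis is one application of Hoeffding's inequality and one chain of three inequalities. We obtain the same suboptimality under the same assumption, with a sample bound smaller by a factor of $H$ and without knowledge of $\epsilon$.

## 1 Introduction

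Reinforcement learning (RL) in large state spaces relies on function approximation, and the chosen function class seldom contains the optimal value function exactly. It therefore matters how a misspecification error $\epsilon$ affects the learned policy.

With $d$-dimensional linear features, reaching suboptimality $O(\epsilon)$ can cost exponentially many samples in $d$, even for bandits (Du et al., 2020; Lattimore et al., 2020). Dong and Yang (2023) removed this cost for bandits whose parameter has constant sparsity. Du, Yang and Wang (2024), whom we call DYW, then treated horizon $H$. They reached suboptimality $O(H\epsilon)$ with an algorithm that repeatedly tests parameters and discards those that fail. We ask whether this machinery is needed:

> *Can one obtain the same guarantee without ever deciding whether a parameter is correct?*

The answer is yes, and the resulting proof takes a few lines.

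### 1.1 Our Contributions

**Our Assumption.** The setting is that of DYW. The learner knows the sparsity $k$ and a feature map $\phi$ with values in the unit ball of $\mathbb R^d$.

**Assumption 1.1.** For each level $h$ there is a $k$-sparse unit vector $\theta_h^*$ such that
$$|\langle\phi(s,a),\theta_h^*\rangle-Q^*(s,a)|\le\epsilon$$
for every state $s$ at level $h$ and every action $a$.

After discretization there are $N=O((d/\epsilon_{\rm net})^k)$ candidate parameters per level, where $\epsilon_{\rm net}$ is the discretization error. The difficulty is to avoid trying all $N^H$ sequences of candidates.

**Optimistic Value Function Elimination.** DYW build one sequence at a time. At each level they take the parameter that is most optimistic about the current partial policy. They then test the Bellman errors against thresholds that depend on $\epsilon$, delete the failing parameters, and start again. Their analysis has four parts:

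- a bound on the number of restarts;
- concentration of two kinds of estimates, uniformly over restarts, levels and parameters;
- a proof that the correct parameters pass every test;
- a conversion of small Bellman errors into small policy loss.

**One Partial Policy per Parameter.** We reverse the direction of the choice: *each parameter chooses a partial policy*. We keep a list of at most $N$ partial policies. At each level, every parameter picks the member of the list that it scores highest and extends it by its own greedy action. These extensions form the next list.

A wrong parameter may choose badly, but it fills only its own slot. The slot of the correct parameter holds a good policy, and we never need to know which slot that is.

**Theorem 1.2.** *Suppose Assumption 1.1 holds, and let $\epsilon_{\rm stat},\epsilon_{\rm net}>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output $\pi$ of Algorithm 1 below satisfies*
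$$V^*-V^\pi\le(4\epsilon_{\rm stat}+2\epsilon_{\rm net}+2\epsilon)H.$$
*The algorithm is not given $\epsilon$, and its number of samples is*
$$O\!\left(k\,d^kH^2\,\ln\!\Big(\frac{dH}{\epsilon_{\rm net}\delta}\Big)\,\epsilon_{\rm net}^{-k}\,\epsilon_{\rm stat}^{-2}\right),$$
*with an absolute implied constant.*

This is the guarantee of the main theorem of DYW (their Theorem 1.4), with $H^2$ in place of $H^3$. It also answers the question in their conclusion, which asks for the same suboptimality with better dependence on $H$.

The simplification comes from changing the algorithm. Since DYW state their theorem for their own algorithm, Appendix B verifies that version too. Theorem 1.2 does not depend on that appendix.

### 1.2 Related Work

The closest work is DYW, and we know of no other proof of their theorem. Our comparisons and numbering refer to their arXiv version. From them we take the discretization, which goes back to Dong and Yang (2023), and the idea of averaging a candidate value function over the states reached by a partial policy. DYW also prove a $\widetilde\Omega(H\epsilon)$ lower bound for algorithms with polynomial sample complexity, which we neither use nor reprove.

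Among more general methods, OLIVE (Jiang et al., 2017) applies here, but its error bound grows with the square root of the Bellman rank. Amortila et al. (2024) avoid such amplification under a coverability condition.

Our algorithm has classical ingredients. Keeping one survivor per label at each stage is the device of Viterbi (1967), and our labels are parameters. Scoring a path by its accumulated reward plus an estimate of the remainder comes from heuristic search (Hart et al., 1968), where one can also let each of several heuristics select its own node (Röger and Helmert, 2010). Small sets of policies built level by level appear in RL as policy covers (Du et al., 2019). Finally, Lemma 3.3 adapts the standard bound on the loss of a greedy action (Singh and Yee, 1994) to the joint choice of a partial policy and an action. Our contribution is to show that this combination suffices under Assumption 1.1.

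## 2 Preliminaries

We write $[n]=\{0,\dots,n-1\}$.

### 2.1 Reinforcement Learning

We consider a Markov decision process (MDP) with disjoint levels $\mathcal S_0,\dots,\mathcal S_{H-1}$ and a fixed initial state $s_0$. Transitions and rewards may be random. Along a trajectory $(s_h,a_h,r_h)_{h\in[H]}$, put
$$R_h=r_0+\dots+r_{h-1},\qquad R_0=0.$$
As in DYW, rewards are nonnegative, $R_H\le1$ almost surely, and maxima over actions are attained. Ties are broken by a fixed rule.

The value of a policy is $V^\pi=\mathbb E_\pi[R_H]$, and $V^*=V^*(s_0)$ is the optimal value. We append a terminal state $s_H$, at which every value function is zero. The Bellman equations read
$$V^*(s)=\max_aQ^*(s,a),\qquad Q^*(s_h,a_h)=\mathbb E[r_h+V^*(s_{h+1})\mid s_h,a_h].$$

For a unit vector $\theta$, let $V_\theta(s)=\max_a\langle\phi(s,a),\theta\rangle\in[-1,1]$, with $V_\theta(s_H)=0$. An action attaining this maximum is *greedy* for $\theta$.

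A *prefix* of length $h$ is a sequence $\sigma=(\theta_0,\dots,\theta_{h-1})$. We identify it with the policy that is greedy for $\theta_j$ at each level $j<h$ and follows an arbitrary fixed rule afterwards.

**Interacting with an MDP.** The learner repeatedly runs a policy from $s_0$ and observes the trajectory. Each trajectory counts as $H$ samples.

### 2.2 Standard Facts

We use only two outside results.

*Hoeffding's inequality* (Hoeffding, 1963). The average of $m$ i.i.d. variables lying in an interval of length $L$ exceeds its mean by more than $t$ with probability at most $e^{-2mt^2/L^2}$. The same holds for the lower tail.

*The volume bound* (Vershynin, 2018, Section 4.2). A maximal $\rho$-separated subset of the unit sphere of $\mathbb R^k$ has at most $(1+2/\rho)^k$ points, and every unit vector is within distance $\rho$ of one of them.

## 3 Main Algorithm

**Overview.** We may assume $\epsilon_{\rm net},\epsilon_{\rm stat}\le1/2$, since otherwise every policy meets the bound of Theorem 1.2 and no samples are needed.

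Applying the volume bound with $\rho=\epsilon_{\rm net}$ on each set of $k$ coordinates gives a set $\mathcal P$ of unit vectors with
$$N:=|\mathcal P|\le\binom dk\Big(\frac3{\epsilon_{\rm net}}\Big)^k\le\frac{3^k}{k!}\Big(\frac d{\epsilon_{\rm net}}\Big)^k\le5\Big(\frac d{\epsilon_{\rm net}}\Big)^k. \tag{1}$$
The algorithm builds lists $\Pi_0,\dots,\Pi_H$, where $\Pi_h$ consists of prefixes of length $h$.

---

**Algorithm 1: One Prefix per Parameter**

**Input:** $\phi$, $k$, $\epsilon_{\rm net}$, $\epsilon_{\rm stat}$, $\delta$.

1. Set $m=\lceil5\epsilon_{\rm stat}^{-2}\ln(2N(H+1)/\delta)\rceil$. Let $\Pi_0$ contain only the empty prefix.
2. For $h=0,1,\dots,H$:
   - Run each $\sigma\in\Pi_h$ for $m$ fresh trajectories. For every $\theta\in\mathcal P$, let $\hat J(\sigma,\theta)$ be the average of $R_h+V_\theta(s_h)$ over them.
   - If $h<H$, let each $\theta\in\mathcal P$ choose $\sigma_\theta\in\arg\max_{\sigma\in\Pi_h}\hat J(\sigma,\theta)$, and set $\Pi_{h+1}=\{(\sigma_\theta,\theta):\theta\in\mathcal P\}$.
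3. Return the member of $\Pi_H$ with the largest average of $R_H$.

---

**Sample Complexity.** Each of the $H+1$ lists has at most $N$ members, and all parameters share the same trajectories. The algorithm therefore takes at most $(H+1)\cdot N\cdot m\cdot H$ samples. By (1), this is within the bound of Theorem 1.2.

**Suboptimality of the Returned Policy.** Put $\eta=\epsilon+\epsilon_{\rm net}$. For $h\in[H]$, fix a point $\bar\theta_h\in\mathcal P$ nearest to $\theta_h^*$. Assumption 1.1 and the Cauchy–Schwarz inequality give
$$|\langle\phi(s,a),\bar\theta_h\rangle-Q^*(s,a)|\le\eta\qquad\text{for all }s\in\mathcal S_h\text{ and all }a. \tag{2}$$
Fix $\bar\theta_H\in\mathcal P$ arbitrarily. For a prefix $\sigma$ of length $h$, define
$$J(\sigma)=\mathbb E_\sigma[R_h+V_{\bar\theta_h}(s_h)],\qquad W(\sigma)=\mathbb E_\sigma[R_h+V^*(s_h)].$$
Thus $W(\sigma)$ is the value of following $\sigma$ for $h$ steps and acting optimally afterwards. Only the scores assigned by $\bar\theta_h$ need to be accurate.

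**Definition 3.1.** Let $E$ be the event that $|\hat J(\sigma,\bar\theta_h)-J(\sigma)|\le\epsilon_{\rm stat}$ for all $0\le h\le H$ and $\sigma\in\Pi_h$.

**Lemma 3.2.** $\Pr[E]\ge1-\delta$.

This is a union bound over at most $N(H+1)$ averages (Appendix A.1). The next lemma says that the best member of the list loses little from one level to the next.

**Lemma 3.3.** *On $E$, for every $h\in[H]$,*
$$\max_{\Pi_{h+1}}W\ \ge\ \max_{\Pi_h}W-2\eta-2\epsilon_{\rm stat}.$$

The witness is the member of $\Pi_{h+1}$ contributed by $\bar\theta_h$. Comparing it with any member of $\Pi_h$ uses (2) twice and $E$ twice (Appendix A.2).

*Proof of Theorem 1.2.* The sample bound was shown above. By Lemma 3.2, it remains to bound the suboptimality on $E$. The empty prefix has $W=V^*$, and every $\sigma\in\Pi_H$ has $W(\sigma)=J(\sigma)=V^\sigma$. Applying Lemma 3.3 at all $H$ levels gives
$$\max_{\sigma\in\Pi_H}V^\sigma\ge V^*-(2\eta+2\epsilon_{\rm stat})H.$$
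Step 3 maximizes $\hat J(\cdot,\bar\theta_H)$, so on $E$ it loses at most another $2\epsilon_{\rm stat}$. Hence
$$V^*-V^\pi\le2\eta H+2\epsilon_{\rm stat}(H+1)\le(2\epsilon+2\epsilon_{\rm net}+4\epsilon_{\rm stat})H.\qquad\blacksquare$$

**Implications.** Since $\epsilon$ is not an input, the guarantee holds with the smallest $\epsilon$ for which Assumption 1.1 is true.

**Remark 3.4.** Linearity and sparsity serve only to obtain (1) and (2). Suppose instead that each level $h$ has at most $N$ arbitrary candidate functions with values in $[-1,1]$, one of which is uniformly within $\eta_h$ of $Q^*$. The same proof gives suboptimality at most $2\sum_h\eta_h+2(H+1)\epsilon_{\rm stat}$ from at most $N(H+1)m$ trajectories.

## 4 Conclusion

The $O(H\epsilon)$ guarantee for misspecified sparse linear $Q$-learning follows from keeping one partial policy per candidate parameter. No parameter has to be tested or discarded, and dropping the restarts saves a factor of $H$ in the sample bound. We do not know whether the remaining dependence on $H$ is optimal.

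## A Proofs in Section 3

### A.1 Proof of Lemma 3.2

Condition on the data collected before round $h$, which fixes $\Pi_h$. For each $\sigma\in\Pi_h$, the score $\hat J(\sigma,\bar\theta_h)$ is then an average of $m$ i.i.d. variables in $[-1,2]$ with mean $J(\sigma)$. By Hoeffding's inequality, its error exceeds $\epsilon_{\rm stat}$ with probability at most
$$2e^{-2m\epsilon_{\rm stat}^2/9}\le\frac{\delta}{N(H+1)}.$$
Since $|\Pi_h|\le N$, round $h$ violates $E$ with probability at most $\delta/(H+1)$. Summing over $0\le h\le H$ proves the lemma. $\blacksquare$

### A.2 Proof of Lemma 3.3

Let $\tau\in\Pi_h$ be the prefix chosen by $\bar\theta_h$, so that $\tau'=(\tau,\bar\theta_h)\in\Pi_{h+1}$. Under $\tau'$, the pair $(R_h,s_h)$ has the same law as under $\tau$, and $\langle\phi(s_h,a_h),\bar\theta_h\rangle=V_{\bar\theta_h}(s_h)$. For every $\sigma\in\Pi_h$,
$$
\begin{aligned}
W(\tau')&=\mathbb E_{\tau'}[R_h+Q^*(s_h,a_h)]&&\text{by the Bellman equation}\\
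&\ge J(\tau)-\eta&&\text{by (2) at }(s_h,a_h)\\
&\ge J(\sigma)-\eta-2\epsilon_{\rm stat}&&\text{by }E\text{ and }\hat J(\tau,\bar\theta_h)\ge\hat J(\sigma,\bar\theta_h)\\
&\ge W(\sigma)-2\eta-2\epsilon_{\rm stat}&&\text{since (2) gives }V_{\bar\theta_h}\ge V^*-\eta\text{ on }\mathcal S_h.\qquad\blacksquare
\end{aligned}
$$

## B The Elimination Algorithm

The proof of Theorem 1.2 is now complete. For readers who want the guarantee for the original algorithm, this appendix gives a condensed form of the argument of DYW.

Their algorithm builds $\mathcal P$ with $\rho=\epsilon_{\rm net}/2$. Then (2) still holds, and
$$2\le N\le\binom dk(1+4/\epsilon_{\rm net})^k=O((d/\epsilon_{\rm net})^k).$$
It uses the batch size
$$m=\left\lceil16\epsilon_{\rm stat}^{-2}\big(k\ln((1+4/\epsilon_{\rm net})d)+\ln(H/\delta)\big)\right\rceil\ge16\epsilon_{\rm stat}^{-2}\ln(NH/\delta).$$
Its thresholds are $b_h=2\eta+3\epsilon_{\rm stat}$ for $h<H-1$ and $b_{H-1}=\eta+\epsilon_{\rm stat}$. Starting from $\mathcal P_h=\mathcal P$ for all $h$, it repeats the following iteration.

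1. Choose $\theta_0\in\mathcal P_0$ maximizing $V_\theta(s_0)$. For $h=1,\dots,H-1$, choose $\theta_h\in\mathcal P_h$ maximizing the average of $V_\theta(s_h)$ over a *selection batch* of $m$ trajectories of $(\theta_0,\dots,\theta_{h-1})$.
2. Draw a *test batch* of $m$ trajectories of $\pi=(\theta_0,\dots,\theta_{H-1})$. Let $\hat{\mathcal E}_h$ be the average of $V_{\theta_h}(s_h)-r_h-V_{\theta_{h+1}}(s_{h+1})$, where the last term is zero for $h=H-1$.
3. Delete $\theta_h$ from $\mathcal P_h$ whenever $\hat{\mathcal E}_h>b_h$. If nothing is deleted, return $\pi$.

The arXiv pseudocode prints the deletion inequality in reverse. We follow the direction used in its text and proofs.

**Proposition B.1** (DYW, Theorem 1.4). *Under Assumption 1.1, with probability at least $1-\delta$, this algorithm takes at most $NH^3m$ samples and returns $\pi$ with $V^*-V^\pi\le(2\eta+4\epsilon_{\rm stat})H$.*

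*Proof.* Call an iteration *good* if, for each quantity below, the batch average exceeds the mean by at most $\epsilon_{\rm stat}$. Means are conditional on all earlier batches.

- (a) $V_\theta(s_h)-V_{\bar\theta_h}(s_h)$ on the selection batch of level $h$, for $1\le h<H$ and $\theta\in\mathcal P\setminus\{\bar\theta_h\}$.
- (b) $Z_h=Q^*(s_h,a_h)-r_h-V_{\theta_{h+1}}(s_{h+1})$ on the test batch, for $h\in[H]$.
- (c) $R_H$ on the test batch.

There are $(N-1)(H-1)+H+1\le NH$ quantities, all in $[-2,2]$. Each fails with probability at most $e^{-m\epsilon_{\rm stat}^2/8}\le(\delta/(NH))^2$. So with probability at least $1-\delta$, every executed iteration among the first $NH$ is good. Assume this.

Consider a good iteration that starts with $\bar\theta_h\in\mathcal P_h$ for all $h$. For $h<H-1$, the choice of $\theta_{h+1}$, together with (a) and (2), gives
$$\mathbb E_\pi Z_h=\mathbb E_\pi[V^*(s_{h+1})-V_{\theta_{h+1}}(s_{h+1})]\le\eta+\epsilon_{\rm stat}.$$
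Also $\mathbb E_\pi Z_{H-1}=0$. If $\theta_h=\bar\theta_h$, then (2) and (b) give $\hat{\mathcal E}_h\le\eta+\mathbb E_\pi Z_h+\epsilon_{\rm stat}\le b_h$. By induction no $\bar\theta_h$ is deleted, so the algorithm stops within $(N-1)H+1\le NH$ iterations. Each iteration costs $H^2m$ samples.

In the last iteration, $\sum_h\hat{\mathcal E}_h$ telescopes to $V_{\theta_0}(s_0)$ minus the average of $R_H$. Moreover $V_{\theta_0}(s_0)\ge V_{\bar\theta_0}(s_0)\ge V^*-\eta$. Using (c),
$$V^*-V^\pi\le\eta+\epsilon_{\rm stat}+\sum_{h\in[H]}b_h=2\eta H+(3H-1)\epsilon_{\rm stat}.\qquad\blacksquare$$
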